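# When Unequal Caches Beat Equal Ones in Distributed Cache Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage heterogeneity in distributed cache systems has been studied as a source of loss. We ask whether it can be a source of gain. We consider $m$ caches that serve one request each, $n=\Theta(m^\gamma)$ files stored without coding, and $\rho m$ requests, with $\rho<1$ fixed. If all requests are seen before any is assigned, equal caches with about twice the memory can imitate any system. The picture changes if requests are assigned on arrival. For Zipf popularity with parameter below one, we show that the memory threshold for a vanishing server rate depends only on the largest $(1-\rho)m$ caches, provided the smallest caches are not too small. Equal caches then need asymptotically $1/(1-\rho)$ times the memory of the best profile. At equal memory, the rate can be polynomially large with equal caches and vanishing with unequal ones. When $n=\Theta(m)$, we find the exponent of the rate for every amount of look-ahead. For Zipf parameter above one and memory a fixed non-integer multiple of the catalog size, equal caches are optimal on arrival up to polylogarithmic factors and additive terms.

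## I. Introduction

Video services place clusters of caches near their users to relieve the link to a central server. A cache is limited both in what it can store and in how many users it can serve at once. The model of [1]–[3] captures both limits: a batch of requests arrives, each cache serves at most one, and the server transmits whatever is missing.

Reddy, Moharir and Karamchandani [1] compare a cluster of unequal caches with a homogeneous cluster of the same cumulative memory, and measure how much worse the former can be. We ask the opposite question. Can unequal caches be *better*, and by how much?

The answer depends on how many requests are visible when one is assigned. With the whole batch visible, as in [1], heterogeneity is worth at most a factor of about two in memory. With requests assigned on arrival and comparable file popularities, it is worth a factor $1/(1-\rho)$, which is unbounded as the load $\rho$ approaches one.

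The reason is that assigning a request to a cache removes the cache's entire memory from service for the rest of the time-slot. The last requests see only about $(1-\rho)m$ idle caches. In a homogeneous system these hold a fraction $1-\rho$ of the memory, whatever the policy. A heterogeneous system can spend its small caches first and keep almost all of its memory for the end. The work lies in showing that this accounting is exact to first order.

Assignment on arrival has been studied for caches in [4], with an idle server chosen at random. The closest techniques come from hashing. Passing items through a sequence of tables, as our policy does, is the idea of multilevel hashing [5] and filter hashing [6], and tables of decreasing size are known to help [5], [7]. That order $\log\log m$ choices per item are necessary and sufficient for placement without moves is also known [5], [8]–[10]. Our converse uses a layered induction in the spirit of [8], [9].

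These works limit the number of cells available to an item. Here the limit is on the number of files available to each cache, and we determine how the sharp threshold depends on these limits. We also allow repeated requests, split files and look-ahead. In offline spatial matching, the comparison of uniform and concentrated service ranges has been studied in [11], [12].

### A. Contributions

1. For Zipf parameter $\beta<1$, we identify the one statistic of the storage profile that governs the optimal rate, in the memory range where the rate starts to vanish. The lower bounds hold for all profiles and uncoded policies. They are attained if the smallest caches are not too small. We treat every look-ahead when $\gamma=1$, and assignment on arrival when $\gamma>1$ (Theorems 1 and 2).
2. For $\beta>1$, assignment on arrival, and memory a non-integer multiple of $n$, we show that heterogeneity gives no polynomial gain while the optimal rate is at least one (Theorem 3).
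3. For any popularity distribution, we show that under batch service equal caches of size $\lceil 2M/m\rceil+1$ match any system of cumulative memory $M$ (Theorem 4).

## II. Setting

A central server holds $n=\Theta(m^\gamma)$ files of unit size, where $\gamma\ge1$, and is assisted by $m$ caches. Asymptotic statements are for $m\to\infty$.

### A. Storage Model

The caches have integer sizes $k_1\ge\dots\ge k_m\ge1$, and $M=\sum_jk_j$. The system is *homogeneous* if all sizes are equal. Before requests arrive, each cache is filled with bits of the files. Files may be split but not coded.

### B. Request Model

In a time-slot, $\widetilde m=\lfloor\rho m\rfloor$ users arrive in sequence, where $\rho\in(0,1)$ is fixed. Each independently requests File $i$ with probability $p_i\propto i^{-\beta}$. We write $N_i$ for the number of requests for File $i$, and $\lambda_i=\widetilde mp_i$.

### C. Service Model

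Each user is given a possibly empty set of caches, and no cache is given to two users. A cache is *idle* until it is given to a user. Requested bits that are not on the user's caches are *fetched* from the server. As in [1], a bit is fetched at most once per time-slot.

A policy has *look-ahead* $w\in\{0,\dots,\widetilde m\}$ if the set given to User $t$ depends only on the first $t+w$ requests and on the policy's own randomness. Thus $w=0$ is assignment on arrival, and $w=\widetilde m$ is the batch model of [1].

### D. Goal

The rate $R$ is the amount of data fetched, measured in files. For a given storage profile, $R_w^*$ is the infimum of $\mathbb E[R]$ over placements and policies with look-ahead $w$. We compare $R_w^*$ across profiles.

## III. Main Results and Discussion

### A. Zipf distribution with $\beta\in[0,1)$

Define the *reserve* $W$ and the scale $\Delta$ by

$$
W=\sum_{j\le m-\widetilde m+w}k_j,\qquad
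\Delta=\begin{cases}\ln m/\ln\ln m,&\gamma=1,\\ \log_2\ln m,&\gamma>1.\end{cases}
$$

Our upper bounds need the following condition.

**Assumption 1 (Moderate profile).** With $\kappa_j=mk_j/n$, we have $\kappa_m\ge(\ln\kappa_1)^3$.

When $W=\Theta(n\Delta)$, this covers homogeneous systems and all profiles with $k_1/k_m$ bounded. It also covers profiles whose reserve is almost all of $M$. Some condition is necessary, since many very small caches prevent a vanishing rate [1, Theorem 2(a)].

**Theorem 1.** *Let $\beta\in[0,1)$ and $\gamma=1$, and let $w=w(m)$ be arbitrary. Suppose $W=(c+o(1))n\Delta$ for a constant $c>0$.*

*(a) For every profile, $R_w^*\ge m^{1-c-o(1)}$.*

*(b) For every moderate profile, $R_w^*=m^{1-c+o(1)}$.*

**Theorem 2.** *Let $\beta\in[0,1)$, $\gamma>1$ and $w=0$. Suppose $W=(c+o(1))n\Delta$ for a constant $c>0$.*

*(a) For every profile, $R_0^*\ge m\exp\big(-(\ln m)^{c+o(1)}\big)$.*

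*(b) For every moderate profile, $R_0^*=m\exp\big(-(\ln m)^{c+o(1)}\big)$ if $c<1$, and $R_0^*=m^{-\omega(1)}$ if $c>1$.*

For fixed $M$, moving memory from a smaller cache to a larger one can only increase $W$. Among moderate profiles, and to the precision of these theorems, more heterogeneity is therefore never worse. The homogeneous profile is a worst one.

**Corollary 1.** *Let $\beta\in[0,1)$, $\gamma\ge1$, $w=0$ and $M=(c+o(1))n\Delta$.*

*(a) Some profile has $R_0^*\to0$ if $c>1$, and none does if $c<1$.*

*(b) The homogeneous profile has $R_0^*\to0$ if $c>1/(1-\rho)$. If $c<1/(1-\rho)$, its rate is $m^{1-(1-\rho)c+o(1)}$ for $\gamma=1$ and $m^{1-o(1)}$ for $\gamma>1$.*

Indeed, the homogeneous profile has $W=(1-\rho+o(1))M$, and every profile has $W\le M$. For (a), give $\widetilde m$ poor caches $\lceil\sqrt\Delta\,n/m\rceil$ units each, and divide the rest as evenly as possible among the other caches. This profile is moderate and has $W=(1-o(1))M$.

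**Remark 1.** For $\gamma=1$, this two-class profile attains the exponent $1-c$ with no look-ahead. By Theorem 1(a), no profile has a better exponent even with the whole batch visible. The homogeneous exponent is $1-(1-\rho+w/m)c$. Equal caches therefore lose a polynomial factor as soon as a constant fraction of the batch is hidden.

*Example.* Take $n=m$, $\beta=0.3$ and $\rho=0.97$, as in the simulations of [1]. Let $w=0$ and $M\sim2n\Delta$. Every policy on equal caches has rate at least $m^{0.94-o(1)}$, while the two-class profile achieves $m^{-1+o(1)}$. The two memory thresholds differ by a factor of about 33. These figures are asymptotic and are not predictions for small systems.

### B. Zipf distribution with $\beta>1$

Put $\theta=\gamma\beta-1$, and define

$$
y_0=\gamma(\beta-1),\qquad y_{r+1}=y_r+\min\{y_r,\theta\}.
$$

**Theorem 3.** *Let $\beta>1$, $\gamma\ge1$ and $w=0$. Suppose $M=(c+o(1))n$, where $c>0$ is not an integer, and let $d=\lfloor c\rfloor$.*

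*(a) For every profile, $R_0^*=\Omega(m^{1-y_d})$.*

*(b) For the homogeneous profile, $R_0^*\le(1+m^{1-y_d})(\ln m)^{O(1)}$.*

Here a few files attract almost all requests. Fetching these files costs little and leaves almost every cache idle, so no reserve needs protecting. Thus flat popularity, which [1] identifies as the case most harmed by heterogeneity, is also the case that benefits from it.

**Remark 2.** Lemma 1 below, with $t=0$ and $r=1$, gives $R_w^*=\Omega(m^2n^{1-2\beta})$ for every $w$ when $c<2$. This is unbounded for $\gamma=1$ and $\beta<3/2$. In that range, the $O(1)$ rate stated in [1, Theorem 4] for $M\ge(1+\epsilon)n$ requires more memory. We do not use that statement.

### C. Batch service

**Theorem 4.** *Given any profile and placement, there is a placement on $m$ caches of size $\lceil2M/m\rceil+1$ whose optimal batch rate is no larger, for every batch of requests.*

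The unbounded factor in Corollary 1 thus cannot occur in the batch model, for any popularity distribution.

### D. Filter + Pool Policy

Our upper bounds in Theorems 1–3 store whole files and give each user at most one cache. The policies are built from *stages*. A stage consists of unit slots on a set of caches, together with *tokens* labeled by files. It has at least as many slots as tokens.

*1) Placement Phase:* The tokens are put on distinct slots uniformly at random, independently across stages. A slot stores the file of its token.

*2) Delivery Phase:* A request *probes* a token of its file. The probe succeeds if the token's cache has not been taken by an earlier probe of that stage, and the request then takes the cache. We use three kinds of stage.

- In a *filter level*, File $i$ has $s_i$ tokens. A *filter* is a sequence of levels. The $j$-th request for File $i$ probes its $j$-th token in each level until it succeeds. If $j>s_i$, the request skips the filter.
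- In a *tier*, each file has one token.
- In a *pool*, File $i$ has $a_i+b_i$ tokens. A request probes previously unprobed tokens of its file until it succeeds. If the tokens run out, the file is fetched.

For $\beta<1$, filters absorb almost all requests while using little memory. The reserve is spent on tiers and a pool for the remainder.

## IV. Proofs

We write *w.o.p.* for "with probability $1-m^{-\omega(1)}$". Since $R\le m$, the complement of such an event contributes $m^{-\omega(1)}$ to $\mathbb E[R]$. We use three standard facts.

- **(F1)** A sum $X$ of independent or negatively associated indicators with mean at most $\mu$ satisfies $\mathbb P(X\ge x)\le(e\mu/x)^x$ for $x\ge\mu$. Increasing functions of distinct $N_i$ are negatively associated [13].
- **(F2)** A function of at most $m$ independent variables, which changes by at most one when one variable changes, is w.o.p. within $\sqrt m\ln m$ of its mean [14].
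- **(F3)** A sum of $X$ indicators, each with conditional probability at most (at least) $q$ given its predecessors, is stochastically at most (at least) $\mathrm{Bin}(X,q)$.

We also use, for integers $h\ge1$,

$$
\mathbb E(N_i-h)_+\le\mathbb E[N_i\mathbf 1\{N_i>h\}]\le\lambda_i\,\mathbb P(N_i\ge h).\tag{1}
$$

For $\beta<1$, we have $np_n\ge1-\beta$. Fix $\alpha\in(0,1]$ with $\beta(1+\alpha)<1$, so that $\sum_ip_i^{1+\alpha}=O(n^{-\alpha})$. Markov's inequality gives $\mathbb P(N_i\ge h)\le(\lambda_i/h)^\alpha$, and hence

$$
\mathbb E\sum_i(N_i-h)_+=O\big(m\,(m/(nh))^\alpha\big).\tag{2}
$$

### A. Proof of Theorems 1(a), 2(a) and 3(a)

Fix a policy, and pick a bit position $U$ uniformly and independently of everything else. After $t$ users, define the *stock* $\sigma_i(t)$ of File $i$ as follows. It is $-1$ if bit $U$ of the file has been fetched. Otherwise it is the number of idle caches holding that bit. For $r\ge0$, put

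$$
C(t)=|\{i:\sigma_i(t)=-1\}|,\qquad Z_r(t)=|\{i:\sigma_i(t)\le r\}|,\qquad \Phi_r(t)=p_nZ_r(t)+\frac{C(t)}m.
$$

These quantities are nondecreasing in $t$. Also $\Phi_r\le2$ and $\mathbb E\,C(\widetilde m)=\mathbb E[R]$.

**Lemma 1.** *Let $r<T\le\widetilde m$. If $t=0$ or $t+w+T\le\widetilde m$, then*

$$
\mathbb E[R]\ge\frac{\mathbb P(\mathrm{Bin}(T,p_n)>r)}{2p_n}\;\mathbb E\,\Phi_r(t).
$$

*Proof:* Call the probability $\pi$. The last $T$ requests are independent of the stocks at time $t$. A file with stock at most $r$ that receives more than $r$ of these requests ends with stock $-1$. Hence $\mathbb E[R]\ge\pi\,\mathbb EZ_r(t)$. Also $\mathbb E[R]\ge\mathbb EC(t)$ and $\pi\le mp_n$. Therefore $\mathbb E\Phi_r(t)\le(p_n/\pi+1/m)\mathbb E[R]\le(2p_n/\pi)\mathbb E[R]$. ∎

**Lemma 2.** *Let $w=0$, $T=\tau m\ge1$, $0\le j\le r$ and $t+jT\le\widetilde m$. Then*

$$
\frac\tau{32}\,\mathbb E\,\Phi_{r-j}(t+jT)\ge\Big(\frac\tau{32}\,\mathbb E\,\Phi_r(t)\Big)^{2^j}.
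$$

*Proof:* It suffices to treat $j=1$. Condition on $U$, the policy's randomness and the first $t$ requests, and let $x=\Phi_r(t)$.

Consider a time $t'\in[t,t+T)$ at which $\Phi_{r-1}(t')<x/2$. Let $E$ be the set of files with stock exactly $r$ at that time. Then

$$
p_n|E|=\Phi_r(t')-\Phi_{r-1}(t')>x/2.
$$

Call an idle cache *heavy* if it holds bit $U$ of at least $|E|/(2m)$ files in $E$. At most $|E|/2$ files in $E$ have this bit on an idle cache that is not heavy. So with probability at least $p_n|E|/2\ge x/4$, the next request is for a file in $E$ whose idle copies are all on heavy caches.

For such a request, either the bit is fetched and $\Phi_{r-1}$ grows by at least $1/m$, or a heavy cache is used and $\Phi_{r-1}$ grows by at least $p_n|E|/(2m)$. Both amounts are at least $x/(4m)$. The expected increment is thus at least $x^2/(16m)$.

Let $q=\mathbb P(\Phi_{r-1}(t+T)\ge x/2)$. By monotonicity, each $t'$ satisfies our condition with probability at least $1-q$. Since $\tau x\le2$,

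$$
\mathbb E\,\Phi_{r-1}(t+T)\ge\max\Big\{\frac{qx}2,\ \frac{(1-q)\tau x^2}{16}\Big\}\ge\frac{\tau x^2}{32}.
$$

Remove the conditioning by Jensen's inequality. ∎

**Lemma 3.** *Let $\beta<1$ and $\epsilon\in(0,\rho)$. Put*

$$
\delta=\frac{3\epsilon}{1-\rho},\qquad t_0=\max\{0,\widetilde m-w-\lfloor\epsilon m\rfloor\},\qquad r=\lfloor(1+\delta)^2W/n\rfloor.
$$

*There are constants $c_1,c_2>0$, independent of $m$ and the policy, such that $\mathbb E[R]\ge c_1m$ or $\mathbb E\,\Phi_r(t_0)\ge c_2$.*

*Proof:* Let $Q=\sum_i(N_i-h)_+$. By (2), we can choose a constant $h$ with $\mathbb EQ\le\epsilon m$. Suppose that $\mathbb E[R]<\epsilon m/h$.

A user given no cache has its whole file fetched, and there are at most $R$ such files. So there are at most $hR+Q$ such users. With $m_0=m-\widetilde m+w\ge(1-\rho)m$, the number of idle caches at time $t_0$ is at most

$$
I=m_0+\epsilon m+hR+Q.
$$

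The $m_0$ largest caches hold $W$ units and $I\ge m_0$, so the idle caches hold at most $WI/m_0$ units. The expectation of this amount is at most $(1+\delta)W$.

Averaging over $U$ gives $\mathbb E\sum_i(\sigma_i(t_0))_+\le(1+\delta)W$. The expected number of files with stock above $r$ is therefore at most $n/(1+\delta)$. Hence $\mathbb E\Phi_r(t_0)\ge(1-\beta)\delta/(1+\delta)$. ∎

In the next two proofs we may assume the second alternative of Lemma 3, since the first is stronger than the claim.

*Proof (Theorem 1(a)):* Apply Lemma 1 at $t_0$ with $T=\lfloor\epsilon m\rfloor$. Since $Tp_n=\Theta(1)$,

$$
\mathbb P(\mathrm{Bin}(T,p_n)>r)\ge\Big(\frac{Tp_n}{r+1}\Big)^{r+1}(1-p_n)^T=m^{-(1+\delta)^2c+o(1)}.
$$

As $p_n=\Theta(1/m)$, we get $\mathbb E[R]\ge m^{1-(1+\delta)^2c-o(1)}$. Let $\epsilon\to0$. ∎

*Proof (Theorem 2(a)):* Take $T=\lfloor\lfloor\epsilon m\rfloor/(r+1)\rfloor$, so that $\tau=\Theta(1/r)$. Apply Lemma 2 at $t_0$ with $j=r$, and then Lemma 1 to $\Phi_0(t_0+rT)$. Since $\mathbb P(\mathrm{Bin}(T,p_n)>0)\ge Tp_n/2$,

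$$
\mathbb E[R]\ge8m\,(\tau c_2/32)^{2^r}=m\exp\big(-(\ln m)^{(1+\delta)^2c+o(1)}\big).
$$

Let $\epsilon\to0$. ∎

*Proof (Theorem 3(a)):* We have $\mathbb EZ_d(0)\ge n-M/(d+1)=\Omega(n)$ and $p_n=\Theta(n^{-\beta})$. So $\mathbb E\Phi_d(0)=\Omega(m^{-y_0})$.

Let $j$ be the first index with $y_j\ge\theta$, or $d$ if that is smaller. Then $y_j=2^jy_0$ and $y_d=y_j+(d-j)\theta$. With $T=\lfloor\widetilde m/(d+1)\rfloor$, Lemma 2 gives $\mathbb E\Phi_{d-j}(jT)=\Omega(m^{-y_j})$. Since $Tp_n=\Theta(m^{-\theta})$, Lemma 1 gives

$$
\mathbb E[R]=\Omega\big(m^{1-(d-j)\theta-y_j}\big)=\Omega(m^{1-y_d}).\qquad∎
$$

### B. Proof of Theorems 1(b) and 2(b)

We reveal the slot of a token only when it is probed. Let $\phi$ be the largest fraction of a stage's slots that lie on a single cache.

**Lemma 4.** *Condition on the requests and on everything that determines the input to a stage.*

*(a) If at most $X$ caches of the stage are taken, a probe of a new token fails with conditional probability at most $X\phi$.*

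*(b) Suppose the stage has $u$ caches with equally many slots, and $X\le m$ prescribed distinct tokens are probed. Then w.o.p. at least $u(1-e^{-X/u})-\sqrt m\ln m$ probes succeed.*

*(c) Suppose the stage is a pool, $N_i\le a_i$ and $X\phi\le\xi$. The probability that File $i$ runs out of tokens while at most $X$ caches are taken is at most $2^{a_i+b_i}\xi^{b_i}$.*

*Proof:* (a) Let there be $S$ slots, of which $B$ lie on taken caches and $v$ have been revealed. Every revealed slot lies on a taken cache. The failure probability is thus $(B-v)/(S-v)\le B/S\le X\phi$.

(b) The number of successes is the number of caches hit. Sample slots without replacement by drawing independent uniform slots and discarding repeats. The first $X$ slots retained include the first $X$ slots drawn. The latter hit at least $u(1-e^{-X/u})$ caches on average, and (F2) applies.

(c) At least $b_i$ of the file's $a_i+b_i$ probes must fail. Use (a) and a union bound over sets of $b_i$ probes. ∎

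Now let the profile be moderate, with $W=(c+o(1))n\Delta$, and put $L=\ln\kappa_1$. We have $\kappa_1\ge W/n$ and $\kappa_m=O(\Delta)$. Therefore

$$
L\ge(1-o(1))\ln\Delta,\qquad L^3=O(\Delta),\qquad\kappa_1=m^{o(1)}.
$$

Set

$$
s=\lceil L^{6/5}\rceil,\qquad k'=\lceil L^{5/2}n/m\rceil,\qquad u=\lceil2sn/k'\rceil,\qquad s_i=\max\{s,\lceil e^2\lambda_i\rceil\}.
$$

Then $k'=o(k_m)$ and $su=o(m)$. Both $u$ and $me^{-s}$ are $m^{1-o(1)}$, and $\sum_is_i\le2sn$ for large $m$. A filter level consists of $u$ caches that contribute $k'$ slots each.

**Lemma 5.** *A filter with $J=\lceil t/u\rceil+2s+3$ levels uses $t+o(m)$ caches. Applied to a fixed block of $t$ consecutive requests, it leaves at most $3me^{-s}$ of them unserved w.o.p.*

*Proof:* The count of caches follows from $su=o(m)$. At most $\sum_i(N_i-s_i)_+$ requests skip the filter. By (1) and (F1), this sum has mean at most $me^{-s}$. By (F2), it is at most $2me^{-s}$ w.o.p.

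Of the other requests, let $X_\ell$ reach level $\ell$, and put $Y_\ell=X_\ell-X_{\ell+1}$. By Lemma 4(b), w.o.p. every level satisfies

$$
Y_\ell\ge u(1-e^{-X_\ell/u})-\sqrt m\ln m.
$$

Suppose $X_{J+1}>me^{-s}$. Then the error term is negligible, and $Y_\ell\ge\frac12\min\{u,X_\ell\}$ for every $\ell$.

A level with $X_\ell<u$ halves the number of remaining requests, so there are at most $2s$ such levels. Every other level has $u\le2Y_\ell$, and hence

$$
u\le Y_\ell+2Y_\ell e^{-X_\ell/u}+\sqrt m\ln m.
$$

Now $\sum_\ell Y_\ell\le t$ and $\sum_\ell Y_\ell e^{-X_\ell/u}\le\int_0^\infty e^{-x/u}dx=u$. Also $J\sqrt m\ln m<u$. Summing shows that there are fewer than $t/u+3$ levels of the second kind. The total is less than $J$, a contradiction. ∎

*Proof (Theorem 1(b)):*

**Placement.** Build a filter for the first $\widetilde m-w$ requests on the smallest caches. Build a second filter, for the last $w$ requests, on the next smallest caches. Every Cache $j$ outside the *first* filter contributes $k_j-k'$ slots to a pool.

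The pool uses the largest $m-\widetilde m+w-o(m)$ caches, so it has $(1-o(1))W$ slots and $\phi\le\kappa_1/m$. The caches outside both filters are the largest $m-\widetilde m-o(m)$. They hold at least a fraction $1-\rho-o(1)$ of the pool's slots.

Fix $\epsilon\in(0,1)$, and set $c'=(1-\epsilon)c$ and $g=\ln m/(\ln\ln m)^2$. Let

$$
a_i=\max\{\lceil c'\Delta\rceil,\lceil eg\lambda_i\rceil\},\qquad b_i=\lceil\epsilon a_i\rceil.
$$

There are at most $((1-\epsilon^2)c+o(1))n\Delta$ tokens, so they fit in the pool. By (F1),

$$
\mathbb P(N_i>a_i)\le g^{-c'\Delta}=m^{-c'+o(1)}.\tag{3}
$$

**Delivery.** Each of the first $\widetilde m-w$ requests tries the first filter and, if unserved, goes at once to the pool. The last $w$ requests are all visible before any of them is assigned. Run the second filter on them tentatively, ignoring the pool, and send the unserved ones to the pool.

A pool probe treats a cache as taken only if another pool probe took it. If the pool takes, or has already taken, a cache that the second filter promises to a request, that request is displaced and joins the pool. Requests served by the pool are never displaced, so each request enters the pool at most once. This policy has look-ahead $w$.

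**Analysis.** Condition on the requests and both filters. By Lemma 5, we may assume that the filters leave at most $6me^{-s}$ requests unserved. Put

$$
X=\lceil24me^{-s}/(1-\rho)\rceil,\qquad\xi=X\kappa_1/m=O(e^{L-s})=(\ln m)^{-\omega(1)}.
$$

Call a pool probe *final* if it succeeds at a cache outside both filters. A final probe reduces the number of requests without a cache by one, and no probe increases that number. So there are at most $6me^{-s}$ final probes.

Slots on untaken caches are unrevealed. Each of the first $X$ probes is therefore final with conditional probability at least $1-\rho-o(1)-\xi\ge(1-\rho)/2$. By (F3) and (F2), w.o.p. the pool makes at most $X$ probes in total.

By Lemma 4(c), a file with $N_i\le a_i$ is then fetched with probability at most

$$
(2^{1+1/\epsilon}\xi)^{b_i}=m^{-\omega(1)},
$$

because $b_i\ge\epsilon c'\Delta$. Together with (3), this gives $\mathbb E[R]\le m^{1-c'+o(1)}$. Let $\epsilon\to0$ and combine with part (a). ∎

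*Proof (Theorem 2(b)):*

**Placement.** Build one filter for all requests on the smallest $\widetilde m+o(m)$ caches. The other caches hold $(1-o(1))W$ units, and each holds at most $k_1=o(n)$. From these, form a pool of $O(n\sqrt\Delta)$ slots with

$$
a_i=b_i=\max\{\lceil\sqrt\Delta\rceil,\lceil e(n/m)\lambda_i\rceil\}.
$$

Group the remaining caches into $J=(c+o(1))\Delta$ tiers, each with between $n$ and $n+k_1$ slots. The pool and the tiers have $\phi\le\kappa_1/m$.

**Delivery.** A request left unserved by the filter tries the tiers in order if it is the first request for its file. If it is not the first, or if it fails in every tier, it goes to the pool.

**Analysis.** Let $X_\ell$ requests remain in the tiers after $\ell$ of them have been tried, and put $z_\ell=2\kappa_1X_\ell/m$. By Lemma 5, w.o.p. $z_0\le6e^{L-s}\le1/e$. By Lemma 4(a), (F3) and (F2), w.o.p.

$$
X_{\ell+1}\le X_\ell^2\kappa_1/m+\sqrt m\ln m.
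$$

It follows that $z_{\ell+1}\le\max\{z_\ell^2,m^{-1/3}\}$, and so $X_J\le m\max\{e^{-2^J},m^{-1/3}\}$.

By (2) with $h=1$ and (F2), there is a constant $\eta\in(0,1/3)$ such that w.o.p. at most $m^{1-\eta}$ requests repeat an earlier file. The pool therefore receives at most $me^{-2^J}+2m^{1-\eta}$ requests, where $2^J=(\ln m)^{c+o(1)}$.

If $c<1$, this number bounds the rate and matches part (a). If $c>1$, it is at most $3m^{1-\eta}$, and Lemma 4(c) applies with $\xi=m^{-\eta+o(1)}$. Both $(4\xi)^{b_i}$ and $\mathbb P(N_i>a_i)\le(m/n)^{\sqrt\Delta}$ are $m^{-\omega(1)}$. A union bound over the files completes the proof. ∎

### C. Proof of Theorem 3(b)

Let $k=M/m$ and $H=\lceil\ln^3m\rceil$. Form $d$ tiers of $\lceil n/k\rceil$ caches each. The remaining $(1-d/c+o(1))m$ caches form a pool with $\Theta(n)$ slots. Every stage has $\phi=O(1/m)$.

**Files $i\le H$.** These are fetched, at cost at most $H$.

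**Files $H<i\le n/H$.** These use the pool, with $a_i=b_i=\max\{\lceil\ln^2m\rceil,\lceil e^2\lambda_i\rceil\}$. They need $O(n/\ln m+mH^{1-\beta})=o(n)$ tokens, and w.o.p. they receive $o(m)$ requests. By (F1) and Lemma 4(c) with $\xi=o(1)$, w.o.p. none of them is fetched.

**Files $i>n/H$.** A request for one of these files tries the tiers in order, and is fetched if all probes fail. Let $V_{r,j}$ count those files that have at least $j$ requests unserved after $r$ tiers. Let $\widetilde O$ hide powers of $\ln m$. We claim that w.o.p.

$$
V_{r,j}=\widetilde O\big(1+m^{1-y_r-(j-1)\theta}\big)\qquad\text{for }1\le j\le d+1-r.\tag{4}
$$

For $r=0$, we have $\lambda_i=\widetilde O(m^{-\theta})$, so $\mathbb EV_{0,j}=\widetilde O(m^{\gamma-j\theta})$. Since $\gamma-\theta=1-y_0$, (4) follows from (F1).

A file counted by $V_{r+1,j}$ either is counted by $V_{r,j+1}$, or is counted by $V_{r,j}$ and fails its first probe in tier $r+1$. At most $V_{r,1}$ caches of that tier are ever taken. By Lemma 4(a), (F3) and (F1), w.o.p.

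$$
V_{r+1,j}\le V_{r,j+1}+O\big(V_{r,j}V_{r,1}/m+\ln^2m\big).
$$

By induction, the right side is

$$
\widetilde O\big(1+m^{1-(y_r+\theta)-(j-1)\theta}+m^{1-2y_r-(j-1)\theta}\big).
$$

This proves (4). Finally, w.o.p. $R\le H+V_{d,1}$. ∎

### D. Proof of Theorem 4

The construction is a form of chaining [15]. Put $A=2M/m$. Call a cache *large* if $k_j>A$ and *small* if $k_j<A/2$. The mean size is $A/2$, so

$$
\sum_{j\text{ small}}(A-2k_j)=\sum_{k_j>A/2}(2k_j-A)\ge\sum_{j\text{ large}}k_j.\tag{5}
$$

Take the large caches in turn. To one of size $K$, allot unused small caches until their values $A-2k_j$ sum to at least $K-A$. Each value is at most $A$, so the sum stops below $K$. By (5), the supply of small caches does not run out. Caches outside these groups keep their contents.

Consider a group with small caches $B_1,\dots,B_q$, and replace the whole group by caches $D_0,\dots,D_q$. Copy the contents of $B_\ell$ to both $D_{\ell-1}$ and $D_\ell$. Each new cache now holds at most $A$ units, and the room left below $A$ totals at least $K$. Distribute the large cache's contents one file at a time, always to a cache holding less than $A$. Each new cache ends with less than $A+1$ units.

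Now take any batch and any assignment in the original system. Suppose the user of the large cache needs a part that is now on $D_h$. If there is no such user or part, choose $h$ arbitrarily. Give $D_h$ to that user. Give the user of $B_\ell$ the cache $D_{\ell-1}$ if $\ell\le h$, and $D_\ell$ otherwise. These caches are distinct, and every user obtains locally all the requested bits it obtained before. ∎

## References

[1] K. S. Reddy, S. Moharir and N. Karamchandani, "Effects of storage heterogeneity in distributed cache systems," arXiv:1809.09877, 2018.

[2] S. Moharir and N. Karamchandani, "Content replication in large distributed caches," arXiv:1603.09153, 2016.

[3] K. S. Reddy, S. Moharir and N. Karamchandani, "Resource pooling in large-scale content delivery systems," arXiv:1802.03287, 2018.

[4] M. Leconte, M. Lelarge and L. Massoulié, "Adaptive replication in distributed content delivery networks," arXiv:1401.1770, 2014.

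[5] A. Z. Broder and A. R. Karlin, "Multilevel adaptive hashing," in *Proc. SODA*, 1990.

[6] D. Fotakis, R. Pagh, P. Sanders and P. Spirakis, "Space efficient hash tables with worst case constant access time," *Theory of Computing Systems*, 2005.

[7] Y. Kanizo, D. Hay and I. Keslassy, "Optimal fast hashing," in *Proc. IEEE INFOCOM*, 2009.

[8] Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal, "Balanced allocations," *SIAM Journal on Computing*, 1999.

[9] B. Vöcking, "How asymmetry helps load balancing," *Journal of the ACM*, 2003.

[10] M. Farach-Colton, A. Krapivin and W. Kuszmaul, "Optimal bounds for open addressing without reordering," arXiv:2501.02305, 2025.

[11] T. Ameen, F. Sentenac and S. H. Yu, "A uniformity principle for spatial matching," arXiv:2601.13426, 2026.

[12] T. Ameen and S. H. Yu, "Distance flexibility in spatial matching: the value of concentration," arXiv:2609.36361, 2026.

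[13] D. Dubhashi and D. Ranjan, "Balls and bins: a study in negative dependence," *Random Structures & Algorithms*, 1998.

[14] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[15] W. C. Jordan and S. C. Graves, "Principles on the benefits of manufacturing process flexibility," *Management Science*, 1995.
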